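# PERIODIC STEPS BEYOND 2/L IN A VISCOSITY SCHEME: NO UNIFORM RATE FOR DIRECTED NONEXPANSIVE MAPPINGS, AND AT BEST A POLYLOGARITHMIC RATE FOR FIRMLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramatebele, Sangago and Tufa proved strong convergence of a viscosity scheme that combines an equilibrium resolvent, a gradient-projection step shorter than $2/L$, and a directed nonexpansive mapping $S$. We study the worst-case residual of its $N$-th iterate over all Hilbert spaces and normalized data. The steps are periodic and nonconstant, the resolvent parameter is fixed, the weights decay polynomially, and the viscosity weights are nonincreasing and less than one. If no step exceeds $2/L$, the worst-case residual decays polynomially. If one step does, by however little, it stays bounded away from zero. Even for firmly nonexpansive $S$ it is then at least a negative power of $\log N$. For steps alternating between $1/L$ and $(2+\varepsilon)/L$ with small $\varepsilon$, nonsummable viscosity weights still give strong convergence, and the worst-case residual for firmly nonexpansive $S$ is $(\log N)^{-\frac12\log_2(1/\varepsilon)+O(1)}$.

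**Keywords:** directed nonexpansive mapping; gradient projection; long steps; viscosity approximation; lower bound.

**2020 AMS Subject Classification:** 47H09, 47J25, 65J15, 90C25.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A mapping $S:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and *firmly nonexpansive* if
$$\langle Sx-Sy,(x-Sx)-(y-Sy)\rangle\ge0\qquad(x,y\in C).\tag{1.1}$$

**Definition 1.1** (Sangago et al. [14]). A nonexpansive mapping $S$ with $Fix(S)\neq\emptyset$ is *directed nonexpansive* if (1.1) holds whenever $y\in Fix(S)$.

We consider three problems at once. The first is to find a fixed point of $S$. The second is to minimize over $C$ a convex function $g$ with $L$-Lipschitz gradient. The third is the generalized equilibrium problem of finding $z\in C$ with $\phi(z,y)+\langle Bz,y-z\rangle\ge0$ for all $y\in C$. The set of common solutions is denoted by $\Sigma$.

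In 2011, Xu [18] analyzed gradient projection through averaged mappings, which requires steps below $2/L$. In 2012, Tian and Liu [15] combined it with an equilibrium problem, and in 2025 Sangago et al. [14] added a directed nonexpansive mapping. In 2026, Ramatebele, Sangago and Tufa [11] studied the scheme
$$\begin{cases}
\phi(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle+\langle y-z_n,Bx_n\rangle\ge0\quad(y\in C),\\
w_n=\alpha_nx_n+(1-\alpha_n)P_C(z_n-\lambda_n\nabla g(z_n)),\\
x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Sw_n,
\end{cases}\tag{1.2}$$
where $f$ is a contraction. They obtained strong convergence to $q=P_\Sigma f(q)$ for steps $\lambda_n$ that tend to $2/L$ from below.

For minimization alone, crossing $2/L$ is known to help. In 2024, Grimmer [7] improved the guarantee of gradient descent by periodic patterns that contain long steps. Altschuler and Parrilo [1] improved its exponent with their silver schedule, and Bok and Altschuler [4] extended this to gradient projection. The corresponding lower bounds of Ye and Liu [19] and Jeong and Hong [8] are polynomial. Kornowski and Shamir [10] showed that the silver schedule has no vanishing error bound valid at all times. Their argument uses steps comparable to the sum of all earlier ones.

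Polynomial residual bounds are also the rule for fixed point iterations. See Cominetti et al. [6] for averaged iteration and Sabach and Shtern [13] for viscosity iteration. Kohlenbach [9] gives quantitative results for compositions.

This suggests improving (1.2) by a periodic pattern with some steps beyond $2/L$. We show that convergence can survive this change, but a uniform polynomial rate cannot. Under assumptions (B1)–(B3) of Section 3, the worst-case residual of $x_N$ behaves as follows.

| Nonconstant periodic steps | $S$ directed nonexpansive | $S$ firmly nonexpansive |
|---|---|---|
| all at most $2/L$ | polynomially small | polynomially small |
| some step above $2/L$ | at least a constant | at least a negative power of $\log N$ |
| $1/L,\ (2+\varepsilon)/L$, small $\varepsilon$ | of constant order | $(\log N)^{-\frac12\log_2(1/\varepsilon)+O(1)}$ |

The first row is routine and is included for comparison. The other two are the contribution of this paper. They also hold for $\alpha_n=\beta_n=0$, and the examples have $\phi=0$ and $B=0$. They therefore apply to plain gradient projection alternated with one fixed mapping. We know of no earlier result of this kind for bounded periodic steps.

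## 2. PRELIMINARIES

Let $g:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. Let $B:C\to H$ be $\alpha$-inverse strongly monotone, that is, $\alpha B$ satisfies (1.1). Let $\phi$ satisfy Condition A of [11]: it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Write $Q_r$ for its resolvent.

Let $S$ be directed nonexpansive, $\Sigma\ne\emptyset$ and $0<r<2\alpha$. Put
$$\rho=1-\frac r{2\alpha},\quad A=\frac{\nabla g}{L},\quad J=Q_r(I-rB),\quad G_h=P_C(I-hA),\quad T_h=SG_hJ.$$
The *residual* of $x\in C$ is
$$R(x)=\|x-Jx\|+\|x-G_1x\|+\|x-Sx\|.$$

**Lemma 2.1** (see [2, 5]). *The mappings $Q_r$, $P_C$ and $A$ are firmly nonexpansive, and $\Sigma=\{R=0\}$ is closed and convex. If $R(y_j)\to0$ and $y_j\rightharpoonup y$, then $y\in\Sigma$.*

**Lemma 2.2** (Kirszbraun–Valentine [16]). *Suppose that pairs $(w_n,v_n)\in H\times H$ satisfy*
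$$\langle v_n-v_{n'},(w_n-v_n)-(w_{n'}-v_{n'})\rangle\ge0$$
*for all $n,n'$. Then $Sw_n=v_n$ for some firmly nonexpansive $S:H\to H$.*

This is the Lipschitz extension theorem applied to $w_n\mapsto2v_n-w_n$. Its use for building worst cases is familiar from performance estimation [12].

**Lemma 2.3** (Xu [17]). *Suppose that $a_j\ge0$, $b_j\in[0,1]$, $\sum b_j=\infty$, $\limsup t_j\le0$ and $a_{j+1}\le(1-b_j)a_j+b_jt_j$. Then $a_j\to0$.*

**Lemma 2.4.** *Let $M$ be linear with $\langle Mx,x-Mx\rangle\ge\sigma\|x\|^2+Q(x)$ for all $x$, where $0<\sigma\le\frac12$ and $Q\ge0$. If $v=Mx+e$, then*
$$\langle v,x-v\rangle\ge\tfrac\sigma2\|x\|^2+Q(x)-\sigma^{-1}\|e\|^2.$$

*Proof.* The left side equals $\langle Mx,x-Mx\rangle+\langle e,x-2Mx\rangle-\|e\|^2$, and $\|x-2Mx\|\le\|x\|$. Now use $\|e\|\|x\|\le\frac\sigma2\|x\|^2+\frac1{2\sigma}\|e\|^2$. □

We record some standard estimates. Firm nonexpansiveness of $P_C$ and $A$ gives
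$$\begin{aligned}\|G_hx-G_hy\|^2\le{}&\|x-y\|^2+h(h-2)\|Ax-Ay\|^2\\&-\|(I-hA-G_h)x-(I-hA-G_h)y\|^2.\end{aligned}\tag{2.1}$$
For $h\le2$, completing the square yields
$$\|G_hx-G_hy\|^2\le\|x-y\|^2-(1-\tfrac h2)\|(I-G_h)x-(I-G_h)y\|^2.\tag{2.2}$$
In the same way,
$$\|Jx-Jy\|^2\le\|x-y\|^2-\rho\|(I-J)x-(I-J)y\|^2.\tag{2.3}$$

Put $d_h=x-G_hx$. Monotonicity of the normal cone gives $\langle d_h/h-d_1,d_1-d_h\rangle\ge0$. Hence $\|d_h\|$ lies between $\|d_1\|$ and $h\|d_1\|$ (cf. [3, Theorem 10.9]).

Consequently $R$ and $T_h$ are Lipschitz. If $r_n=r$, $\lambda_n=h_n/L$ and $p\in\Sigma$, then
$$\begin{gathered}\|x-T_hx\|\le KR(x),\\ \|x_{n+1}-T_{h_n}x_n\|\le K\alpha_nR(x_n)+K\beta_n\big(\|x_n-p\|+\|f(p)-p\|\big),\end{gathered}\tag{2.4}$$
where $K$ depends only on a bound for $h$ and $h_n$.

## 3. MAIN RESULTS

We fix the following *parameters*.

**(B1)** The numbers $L,\alpha>0$ and $k\in[0,1)$ are given, and $r_n=r\in(0,2\alpha)$.

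**(B2)** The sequence $h_n=L\lambda_n>0$ is periodic with least period $\ell\ge2$. We write $h^*=\max_nh_n$.

**(B3)** $\alpha_n\in[0,1]$, the sequence $\beta_n\in[0,1)$ is nonincreasing, and $\alpha_n+\beta_n=O(n^{-\nu})$ for some $\nu\in(0,1]$.

Assumption (B3) allows $\alpha_n=\beta_n=1/(n+1)$, which satisfies the conditions of [11]. It also allows $\alpha_n=\beta_n=0$.

The *data* are $H,C,g,\phi,B,S$ as in Section 2, a $k$-contraction $f:C\to C$, and $x_1\in C$. They are *normalized* if $\|x_1-p\|\le1$ and $\|f(p)-p\|\le1$ for some $p\in\Sigma$. Any data can be normalized by a dilation.

Let $\mathcal D_N$ be the supremum of $R(x_N)$ over all normalized data. Let $\mathcal F_N\le\mathcal D_N$ be the supremum over those with $S$ firmly nonexpansive. Unless stated otherwise, $c$ and $K$ denote positive constants that depend only on the parameters and may change from line to line.

**Proposition 3.1.** *Assume (B1)–(B3). If $h^*\le2$, then $\mathcal D_N\le KN^{-\nu/5}$.*

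*Proof.* Every $T_{h_n}$ is nonexpansive, and $\|x_n-p\|\le1/(1-k)$ by induction. Let $V$ be the composition of the $T_{h_n}$ over one period that begins with a step $h_n<2$. By (2.2)–(2.4) and Definition 1.1,
$$\|Vx-p\|^2\le\|x-p\|^2-cR(x)^2,\qquad\|x-Vx\|\le KR(x).$$
The increments of $V^jx$ are nonincreasing in norm, so $\|V^{j+1}x-V^jx\|\le Kj^{-1/2}\|x-p\|$. The first inequality then gives $R(V^jx)\le Kj^{-1/4}\|x-p\|$.

Compare the last $j$ full periods before time $N$ with an orbit of $V$. By (2.4), $R(x_N)\le K(j^{-1/4}+jN^{-\nu})$ when $(j+1)\ell\le N/2$. For large $N$, take $j=\lfloor N^{4\nu/5}\rfloor$. □

**Theorem 3.2.** *Assume (B1)–(B3). If $h^*>2$, then $\inf_N\mathcal D_N>0$. This remains true if the data are restricted to $H=\mathbb R^{\ell+1}$, quadratic $g$, constant $f$, $\phi=0$ and $B=0$.*

*Proof.* We may take $L=1$.

**Step 1. The mapping.** Let $\mathbf u_n$ be the standard basis of $\mathbb R^\ell$, indexed modulo $\ell$, and let $U\mathbf u_n=\mathbf u_{n+1}$. On $C=[0,6]\times\{\eta\in\mathbb R^\ell:\|\eta\|\le1\}$ define
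$$\Omega(\eta)=\frac{(1,U\eta)}{\sqrt{1+\|\eta\|^2}},\qquad S_0(\tau,\eta)=(\min\{\tau,5\},0)+(\tau-5)_+\Omega(\eta).$$
The mapping $\Omega$ is nonexpansive, because $\Omega(\eta)$ is the projection of $(1,U\eta)$ onto the unit ball. For $t,t'\in[0,1]$,
$$\|t\Omega(\eta)-t'\Omega(\eta')\|^2=(t-t')^2+tt'\|\Omega(\eta)-\Omega(\eta')\|^2.$$
Thus $S_0:C\to C$ is nonexpansive on each of the pieces $\tau\le5$ and $\tau\ge5$, and hence on $C$.

We claim that $\langle S_0x,x-S_0x\rangle\ge0$. For $\tau\le5$ this product is zero. For $x=(5+t,\eta)$ with $t\ge0$, put $s=\|\eta\|$ and $b=(1+s^2)^{-1/2}\ge1/\sqrt2$. Since $1-b\ge b^2s^2/2$,
$$\langle S_0x,x-S_0x\rangle\ge5t(1-b)-tbs^2-t^2b^2s^2\ge tb^2s^2\big(\tfrac52-\sqrt2-1\big)\ge0.$$
For $0<\epsilon<1$, the contraction $S_\epsilon=(1-\epsilon)S_0$ satisfies the same inequality and has $Fix(S_\epsilon)=\{0\}$. It is therefore directed nonexpansive.

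**Step 2. The orbit.** Fix $i_0$ with $h_{i_0}=h^*$. Choose $\mu\in(2/h^*,1]$ with $\mu(1-\alpha_n)h^*\ne1$ for all $n$. Put $g(\tau,\eta)=\frac\mu2\langle\eta,\mathbf u_{i_0}\rangle^2$ and $f\equiv(6,0)$. Let $d_n=1-\mu(1-\alpha_n)h^*$ if $n\equiv i_0\pmod\ell$, and $d_n=1$ otherwise.

Run (1.2) with $S_0$, starting from $(6,s_1\mathbf u_1)$. As long as $h^*|s_n|\le1$, the projection is inactive and $x_n=(5+t_n,s_n\mathbf u_n)$, where
$$b_n=(1+d_n^2s_n^2)^{-1/2},\quad t_{n+1}=\beta_n+(1-\beta_n)t_nb_n,\quad s_{n+1}=(1-\beta_n)d_nt_nb_ns_n.$$

Let $\bar s_{n+1}=(1-\beta_n)d_n\bar s_n$ with $\bar s_N=\delta$. The factors $(1-\beta_n)d_n$ are bounded away from zero. The modulus of a product of $\ell$ consecutive factors tends to $\mu h^*-1>1$. Hence $|\bar s_n|\le K\delta e^{-c(N-n)}$ for $n\le N$.

Take $s_1=\bar s_1$, with $\delta>0$ small and independent of $N$. Then $|s_n|\le|\bar s_n|\le1/h^*$ for $n\le N$, and
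$$t_nb_n\ge\prod_{i\le n}b_i\ge\exp\big(-K\delta^2e^{-2c(N-n)}\big).$$
It follows that $s_N\ge\delta e^{-K\delta^2}\ge\delta/2$. Since $\mathbf u_{N+1}\perp\mathbf u_N$, we get $\|x_N-S_0x_N\|\ge\delta/2$.

By continuity, the orbit for $S_\epsilon$ has $R(x_N)\ge\delta/3$ when $\epsilon$ is small enough, depending on $N$. For these data $\Sigma=\{0\}$. A dilation by $1/7$ gives $\mathcal D_N\ge\delta/21$. □

This example has approximate fixed points at which (1.1) fails, so it has no firmly nonexpansive analogue. The next construction works like pulse compression in signal processing. One stage turns a signal of height $\gamma$ and duration $W$ into a signal of duration $\sqrt W$, keeping a fixed fraction of the energy $\gamma^2W$. After at most about $\log_2\log N$ stages, the duration is bounded.

**Theorem 3.3.** *Assume (B1)–(B3). If $h^*>2$, there is $a_*<\infty$, depending only on $\{h_n\}$, such that*
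$$\mathcal F_N\ge c(\log N)^{-a_*}\quad\text{for all large }N.$$
*The examples have $C=H$, constant $f$, $\phi=0$ and $B=0$. For the alternating pattern $1,2+\varepsilon$ with $0<\varepsilon\le1$, one can take $a_*=\frac12\log_2(1/\varepsilon)+K_*$, where $K_*$ is an absolute constant.*

*Proof.* Take $L=1$ and put $h_n'=(1-\alpha_n)h_n$. We will prescribe $g$, the constant $f$ and the points $x_1,\dots,x_{N+1}$. These determine
$$w_n=x_n-h_n'\nabla g(x_n),\qquad v_n=\frac{x_{n+1}-\beta_nf}{1-\beta_n}\qquad(1\le n\le N).$$
Put $w_0=v_0=0$. We need a firmly nonexpansive $S$ with $Sw_n=v_n$ for $0\le n\le N$.

The space $H$ will be a finite orthogonal sum. If $\xi_n$ is a component of $x_n$, let $\hat\xi_n$ and $\xi_n^+$ be the corresponding components of $w_n$ and $v_n$. For a pair $n\ne n'$ in $\{0,\dots,N\}$, let $\Delta$ denote the difference of the values at $n$ and $n'$, and put
$$[\xi]=\langle\Delta\xi^+,\Delta\hat\xi-\Delta\xi^+\rangle.$$
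By Lemma 2.2, it suffices that for every pair the brackets of all the components have a nonnegative sum.

**Step 1. Constants and signals.** Fix $i_0$ with $h_{i_0}=h^*$, and call $n$ *marked* if $n\equiv i_0\pmod\ell$. Put
$$\mu=\frac1{2h^*},\quad\kappa=(h^*-1)^{-1/\ell},\quad\omega=\sqrt{1-\kappa},\quad\sigma=\frac{\kappa(1-\kappa)}2.$$
The hypothesis $h^*>2$ says that $\kappa<1$.

Extend $h_n$ periodically to $\mathbb Z$ and let
$$\pi_n=\sum_{i\ge0}\delta^i\prod_{l=0}^i(1-\mu h_{n-l}),\qquad\text{so that}\qquad\pi_{n+1}=(1-\mu h_{n+1})(1+\delta\pi_n).$$
The coefficients of this power series in $\delta$ determine $h_n,h_{n-1},\dots$. Since $\ell$ is the least period, we can fix $\delta\in(0,1/(4h^*)]$ for which $0,\pi_1,\dots,\pi_\ell$ are distinct.

Choose $d\in(0,1]$ so that their mutual distances are at least $4d$. There is then a 1-Lipschitz function $\Psi:\mathbb R\to[-d,d]$ with $\Psi(0)=0$ that equals $d$ within distance $d$ of $\pi_{i_0-1}$, and equals $-d$ within distance $d$ of each other value $\pi_i$.

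Fix two smooth nonnegative functions $\chi$ and $\psi$, independent of all parameters. The function $\chi$ is $0$ on $(-\infty,-\frac12]$ and $1$ on $[-\frac14,\infty)$. The function $\psi$ is supported in $[-3,3]$, is nondecreasing on $(-\infty,0]$, and equals $2+t$ for $t\in[-1,0]$.

Below we choose first a large integer $n_*$ and then a large number $W_*$, both independent of $N$. Suppose that
$$W_*\le W\le N/2,\qquad\beta_n\le\omega/W\quad(n\ge N-W).\tag{3.1}$$
Nonnegative numbers $y_0=0,y_1,\dots,y_N$ form a *$(\gamma,W)$-signal*, where $\gamma>0$, if there is an integer $n_0\in[n_*,N-W+1]$ such that, with $n_1=n_0+n_*$,
$$y_n\ge\gamma\quad(n_0\le n\le N),\qquad|y_n-y_{n_1}|\ge\gamma/W\quad(n\ne n_1).\tag{3.2}$$

Given such a signal, Steps 2–4 construct a *stage*. It has four components $\xi,\theta,\eta,\zeta$, all zero at $n=1$, of which $\xi$ and $\theta$ are real. Its contribution to $g$ is
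$$\tfrac\mu2\xi^2+\tfrac12\operatorname{dist}^2\big((\theta,\eta),\{\theta\le-\|\eta\|\}\big).$$
This function is convex, has a 1-Lipschitz gradient and is minimal at $0$. Where $\|\eta\|\le|\theta|$, the gradient of its second term is $(\theta,\eta)$ if $\theta>0$, and is $0$ otherwise. We will have $\|\eta_n\|\le|\theta_n|$ for all $n\le N$.

**Step 2. Recognizing the marked times.** Put $\hat\xi_n=(1-\mu h_n')\xi_n$, $\hat\theta_n=\theta_n-h_n'(\theta_n)_+$ and $\tilde\pi_n=3\hat\xi_n/(\delta\gamma)$. Define
$$\xi_n^+=\delta\hat\xi_n+\tfrac\delta3\min\{y_n,\gamma\},\qquad\theta_n^+=\delta\hat\theta_n+\tfrac{\delta^2\gamma}9\Psi(\tilde\pi_n),$$
and let $\xi_{n+1}=(1-\beta_n)\xi_n^+$ and $\theta_{n+1}=(1-\beta_n)\theta_n^+$. The displayed formulas also hold at the index $0$. Lemma 2.4, with $M=\delta I$ and constant $\delta/2$, gives
$$[\xi]+[\theta]\ge\tfrac\delta4|\Delta\hat\xi|^2-\tfrac{2\delta}9|\Delta y|^2-\tfrac{2\delta}9|\Delta\hat\xi|^2\ge-\tfrac12|\Delta y|^2.\tag{3.3}$$

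We always have $0\le\tilde\pi_n\le2$. For $n_0\le n<N$,
$$\tilde\pi_{n+1}=(1-\mu h_{n+1}')(1-\beta_n)(1+\delta\tilde\pi_n),$$
and so $|\tilde\pi_{n+1}-\pi_{n+1}|\le\delta|\tilde\pi_n-\pi_n|+2(\alpha_{n+1}+\beta_n)$. If $n_*$ is large, then $|\tilde\pi_n-\pi_n|\le d$ and $\beta_n\le\frac12$ for $n_1\le n\le N$.

Put $a=\delta^2d\gamma/36$. The second term of $\theta_n^+$ has modulus at most $4a$, with equality for $n\ge n_1$. By induction, $|\theta_n|\le8a$ and $|\delta\hat\theta_n|\le2a$. Therefore, for $n_1<n\le N$,
$$\theta_n\ge a\ \text{ if $n$ is marked},\qquad\theta_n\le-a\ \text{ otherwise}.\tag{3.4}$$

**Step 3. A counter sustained by the long steps.** Regard $L^2([0,1];\mathbb C)$ as a real Hilbert space. Let $\mathbf e_n(t)=e^{\mathrm in\omega t}$, and let $M$ be multiplication by $\kappa e^{\mathrm i\omega t}$. Then
$$\langle Mx,x-Mx\rangle\ge\kappa(\cos\omega-\kappa)\|x\|^2\ge\sigma\|x\|^2.$$
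We have $\langle\mathbf e_n,\mathbf e_{n'}\rangle=(\sin t)/t$ with $t=\omega|n-n'|$, and $1-(\sin t)^2/t^2\ge\frac14\min\{1,t^2\}$. Hence, for real $s$ and $s'$,
$$\|s\mathbf e_n-s'\mathbf e_{n'}\|\ge\tfrac12\min\{1,\omega|n-n'|\}\max\{|s|,|s'|\}.\tag{3.5}$$

Let $s_n$ be a nonzero sequence with $s_{n+1}=\kappa(1-h^*)s_n$ for marked $n$, and $s_{n+1}=\kappa s_n$ otherwise. By the choice of $\kappa$, $|s_n|$ is periodic. We scale it so that $1/h^*\le|s_n|\le1$.

Put $\epsilon_1=\sigma\omega/24$ and $\eta_n=a_ns_n\mathbf e_n$, where
$$a_n=0\quad(n\le n_1),\qquad a_n=a\min\{1,W^{-2}(1+\epsilon_1)^{n-n_1-1}\}\quad(n>n_1).$$
By (3.4), $\|\eta_n\|\le|\theta_n|$, as promised. Thus $\hat\eta_n=(1-h_n')\eta_n$ for marked $n$, and $\hat\eta_n=\eta_n$ otherwise.

For $n>n_1$, the vector $\eta_n^+$ is a scalar multiple of $M\hat\eta_n$. The multiplier is $a_{n+1}/((1-\beta_n)a_n)$, with an extra factor $(h^*-1)/(h_n'-1)$ if $n$ is marked. For large $n_*$ it lies in $[1,1+2\epsilon_1]$.

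We can therefore write $\eta_n^+=M\hat\eta_n+e_n'+e_n''$ for $0\le n\le N$, where $\|e_n'\|\le2\epsilon_1\|\hat\eta_n\|$, $e_n''=0$ for $n\ne n_1$, and $\|e_{n_1}''\|\le2\gamma W^{-2}$. By (3.5) and (3.2),
$$\|\Delta e'\|\le\frac{8\epsilon_1}\omega\|\Delta\hat\eta\|=\frac\sigma3\|\Delta\hat\eta\|,\qquad\|\Delta e''\|\le\frac2W|\Delta y|.$$
For large $W_*$, Lemma 2.4 gives
$$[\eta]\ge\tfrac\sigma4\|\Delta\hat\eta\|^2-\tfrac12|\Delta y|^2.\tag{3.6}$$

The growth of $a_n$ takes $O(\log W)$ steps. Hence $a_n=a$ for $n\ge N-W/2-1$, provided that $W_*$ is large. For large $n_*$ we also have $h_n'\ge2$ at marked $n\ge n_*$, so $\|\hat\eta_n\|\ge\|\eta_n\|$. By (3.5),
$$\|\Delta\hat\eta\|\ge\frac a{2h^*}\min\{1,\omega|n-n'|\}\quad\text{if }\max\{n,n'\}\ge N-\tfrac W2-1.\tag{3.7}$$

**Step 4. Compressing the signal.** On $\ell^2(\{0,1,\dots\})$ let
$$(M'\zeta)(i)=\tfrac12\zeta(i)+\tfrac12\big(1-\tfrac1W\big)\zeta(i+1).$$
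Then
$$\langle M'\zeta,\zeta-M'\zeta\rangle=\tfrac14\Big(\|\zeta\|^2-\big(1-\tfrac1W\big)^2\big(\|\zeta\|^2-\zeta(0)^2\big)\Big)\ge\frac{\|\zeta\|^2}{4W}+\frac{\zeta(0)^2}8.$$
With $\gamma'>0$ still to be chosen, put
$$\zeta_n(i)=3\gamma'\chi_n\,\psi\Big(\frac{2i+n-N}{\sqrt W}\Big),\qquad\chi_n=\chi\Big(\frac{n-N}W\Big).$$
Since $g$ does not depend on $\zeta$, we have $\hat\zeta_n=\zeta_n$.

Let $t=W^{-1/2}$ and $u=(2i+n-N)t$. The $i$-th entry of $D_n=\zeta_{n+1}-M'\zeta_n$, divided by $3\gamma'$, is
$$(\chi_{n+1}-\chi_n)\psi(u+t)+\chi_n\Big(\psi(u+t)-\frac{\psi(u)+\psi(u+2t)}2\Big)+\frac{\chi_n\psi(u+2t)}{2W}.$$
By Taylor's formula this is $O(W^{-1})$, and it changes by $O(W^{-3/2})$ when $n$ increases by one. Only $O(\sqrt W)$ entries are nonzero. Thus, with absolute implied constants,
$$\|D_n\|=O(\gamma'W^{-3/4}),\quad\|D_{n+1}-D_n\|=O(\gamma'W^{-5/4}),\quad\|\zeta_n\|=O(\gamma'W^{1/4}).$$

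Now put $e_n=\zeta_n^+-M'\zeta_n$. Then $e_0=0$, and $e_n=D_n+\frac{\beta_n}{1-\beta_n}\zeta_{n+1}$ for $n\ge1$. This vanishes for $n\le N-W/2-1$. Take $W_*\ge\omega^{-2}$. By (3.1) there is an absolute constant $K_0\ge1$ with
$$\|\Delta e\|\le K_0\gamma'W^{-3/4}\min\{1,\omega|n-n'|\}.$$
Choose
$$\gamma'=c_*\gamma W^{1/4},\qquad c_*=\frac{\delta^2d\sqrt\sigma}{288K_0h^*}<1.\tag{3.8}$$
Then (3.7) shows that $4W\|\Delta e\|^2\le\frac\sigma4\|\Delta\hat\eta\|^2$ for every pair. By Lemma 2.4,
$$[\zeta]\ge\tfrac18|\Delta\zeta(0)|^2-\tfrac\sigma4\|\Delta\hat\eta\|^2.$$
Put $y_n'=\zeta_n(0)/3$. Adding (3.3) and (3.6), we obtain
$$[\xi]+[\theta]+[\eta]+[\zeta]\ge|\Delta y'|^2-|\Delta y|^2.\tag{3.9}$$

For $W_*\ge144$ we have $y_n'=\gamma'\psi((n-N)/\sqrt W)$. If $\sqrt W\ge W_*$, then $\sqrt W$ satisfies (3.1), and $y'$ is a $(\gamma',\sqrt W)$-signal with $n_0=\lceil N-\sqrt W\rceil$. Indeed, $y'$ is nondecreasing, and from $n_0$ on it is at least $\gamma'$ and has increments $\gamma'/\sqrt W$.

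**Step 5. The first signal.** Let $W_0$ be the largest integer $W\le N/2$ with $W\beta_{N-W}\le\omega$. Then $W_0\to\infty$ as $N\to\infty$, so $W_0$ satisfies (3.1) for large $N$. Put $\epsilon=\omega/(6W_0)$.

Introduce two real components $\tau,\tau'$ on which $g$ does not depend, with
$$\tau_1=\tau_1'=1,\qquad\tau_n^+=(1-\epsilon)\tau_n,\qquad\tau_n'^{+}=\tfrac12\tau_n'.$$
Let $f$ have $\tau$-component $1$ and all other components $0$. Then
$$0\le1-\tau_{n+1}\le(1-\beta_n)(1-\tau_n+\epsilon).$$

If $W_0=\lfloor N/2\rfloor$, this gives $1-\tau_n\le\epsilon(2W_0+1)$ for $n\le N$. Otherwise $\beta_n>\omega/(W_0+1)$ for $n<N-W_0$. Induction then gives $1-\tau_n\le\epsilon(W_0+1)/\omega$ for $n\le N-W_0$, and the remaining steps add at most $\epsilon W_0$. In both cases $\tau_n\ge\frac12$ for $1\le n\le N$.

Put $\gamma_0=\sqrt\epsilon/4$ and $y_n=\gamma_0(\min\{2\tau_n,1\}+\tau_n')$, where $\tau_0=\tau_0'=0$. Then
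$$[\tau]+[\tau']=\epsilon(1-\epsilon)|\Delta\tau|^2+\tfrac14|\Delta\tau'|^2\ge|\Delta y|^2.\tag{3.10}$$
For $n\ge1$ we have $y_n=\gamma_0(1+\tau_n')$. The numbers $\tau_n'$ are independent of $N$ and satisfy $0<\tau_{n+1}'\le\tau_n'/2$. So for large $N$, $y$ is a $(\gamma_0,W_0)$-signal with $n_0=n_*$.

**Step 6. Assembling the stages.** Let $W_j=W_0^{2^{-j}}$, and let $j^*$ be the last index with $W_j\ge W_*$. Build stages $0,\dots,j^*$. Stage $0$ uses the signal of Step 5, and each later stage uses the output of its predecessor. Let $g$ be the sum of their contributions.

Inequalities (3.9) and (3.10) telescope to a nonnegative total. Hence the required $S$ exists, and $0\in\Sigma$. Also $\|x_1\|=\sqrt2$ and $\|f\|=1$.

By (3.8), $\gamma_j\sqrt{W_j}=c_*^j\sqrt{\omega/96}$. Moreover $\sqrt{W_{j^*}}<W_*$ and $2^{j^*}\le\log N$. In the last stage $\xi_N\ge\delta\gamma_{j^*}/6$, so
$$R(x_N)\ge\|\nabla g(x_N)\|\ge\frac{\mu\delta\gamma_{j^*}}6\ge c(\log N)^{-\log_2(1/c_*)}.$$
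After a dilation, this is the asserted bound with $a_*=\log_2(1/c_*)$.

For the pattern $1,2+\varepsilon$, take $\delta=1/12$. One value of $\pi_n$ then lies in $[\frac12,\frac6{11}]$ and the other is at least $\frac34$, so $d=1/20$ is allowed. Also $h^*\le3$ and $\sigma\ge\varepsilon/10$. By (3.8), $c_*$ is at least an absolute multiple of $\sqrt\varepsilon$. □

The next theorem shows that these lower bounds apply to schemes that do converge. It also shows that a power of $\log N$ is the correct scale in Theorem 3.3.

**Theorem 3.4.** *Assume (B1)–(B3). Suppose that $\{h_n\}$ repeats a block of $m\ge1$ ones followed by one value $h>2$, and that*
$$\Theta:=5\sqrt{h(h-2)/\rho}\;m^{-1/4}<\tfrac13.$$

(a) *We have $\sup_N\mathcal D_N<\infty$. If $\sum\beta_n=\infty$, then for all data the sequences $x_n$, $z_n$ and $w_n$ converge strongly to $q=P_\Sigma f(q)$.*

(b) *For $N\ge2$, $\mathcal F_N\le K(\log N)^{-\log_2(1/(3\Theta))}$.*

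*Proof.* Fix $p\in\Sigma$. Put $T=T_1$, $V=T_hT^m$ and
$$\Gamma z=(Az-Ap,\ z-G_1z-Az+Ap),$$
$$Ex=\big(\sqrt\rho\,(x-Jx),\ \Gamma Jx,\ (I-S)G_1Jx\big),\qquad e(x)^2=\sum_{i=0}^{m-1}\|ET^ix\|^2.$$
These mappings are Lipschitz and vanish at $p$. Also $R(x)\le K\|Ex\|$, and the Cauchy–Schwarz inequality gives $\|x-Tx\|^2\le4\|Ex\|^2/\rho$.

By (2.1) and (2.3),
$$\|Tx-Ty\|^2\le\|x-y\|^2-\|\Gamma Jx-\Gamma Jy\|^2,\tag{3.11}$$
$$\|T_hx-T_hy\|^2\le\|x-y\|^2+h(h-2)\|\Gamma Jx-\Gamma Jy\|^2.\tag{3.12}$$
If $y=p$, or if $S$ is firmly nonexpansive, then moreover
$$\|Tx-Ty\|^2\le\|x-y\|^2-\|Ex-Ey\|^2.\tag{3.13}$$

**Step 1. We show that**
$$h(h-2)\|\Gamma JT^mx\|^2\le\Theta^2e(x)^2.\tag{3.14}$$
Let $\gamma_i=\|\Gamma JT^ix\|$ and $\delta_i=\|T^{i+1}x-T^ix\|$. Then $\sum_{i<m}\delta_i^2\le4e(x)^2/\rho$, and (3.11) gives $\delta_{i+1}^2\le\delta_i^2-(\gamma_{i+1}-\gamma_i)^2$.

Put $l=\lceil\sqrt m\rceil$, so that $l\le2\sqrt m$ and $m-l+1\ge m/2$. Then
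$$\sum_{i=m-l}^{m-1}(\gamma_{i+1}-\gamma_i)^2\le\delta_{m-l}^2\le\frac{8e(x)^2}{\rho m}.$$
Some $i\in[m-l,m-1]$ has $\gamma_i^2\le e(x)^2/l$. Hence
$$\gamma_m\le\big(l^{-1/2}+\sqrt{8l/(\rho m)}\big)e(x)\le5\rho^{-1/2}m^{-1/4}e(x),$$
which is (3.14).

**Step 2. Proof of (a).** In this step, constants may also depend on a bound for the norm of $u=f(p)-p$. Consider the period $n=s,\dots,s+m$, where $s=j(m+1)+1$. Put $X_j=x_s$, $e_j=e(X_j)$ and $D_j=1+\|X_j-p\|$. Let $\bar\alpha_j$ and $b_j$ be the sums of $\alpha_n$ and $\beta_n$ over this period.

Induction using (2.4) gives $\|x_{s+i}-X_j\|\le K(e_j+b_jD_j)$ for $i\le m+1$, and
$$\|x_{s+i}-T^iX_j\|+\|X_{j+1}-VX_j\|\le K(\bar\alpha_je_j+b_jD_j)\qquad(i\le m).\tag{3.15}$$

Suppose that $h_n=1$. The vector $(I-S)w_n$ differs from $(I-S)G_1Jx_n$ by at most $K\alpha_n\|Ex_n\|$. Convexity of the squared norm, (2.1), (2.3) and Definition 1.1 therefore give
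$$\|Sw_n-p\|^2\le\|x_n-p\|^2-(1-K\alpha_n)\|Ex_n\|^2.$$
At the long step they give
$$\|Sw_n-p\|^2\le\|x_n-p\|^2+h(h-2)\|\Gamma Jx_n\|^2.$$
Since $1-\Theta^2>\frac89$, it follows from (3.14) and (3.15) that, for $j\ge K$,
$$\sum_{n=s}^{s+m}(1-\beta_n)\big(\|Sw_n-p\|^2-\|x_n-p\|^2\big)\le-\tfrac23e_j^2+Kb_j^2D_j^2.$$

The usual viscosity estimate is
$$\|x_{n+1}-p\|^2\le k\beta_n\|x_n-p\|^2+(1-\beta_n)\|Sw_n-p\|^2+2\beta_n\langle u,x_{n+1}-p\rangle.$$
Sum it over the period. In the remaining terms with a factor $\beta_n$, replace $x_n$ and $x_{n+1}$ by $X_j$, at a cost of at most $Kb_jD_j(e_j+b_jD_j)$. We obtain
$$\begin{aligned}\|X_{j+1}-p\|^2\le{}&(1-(1-k)b_j)\|X_j-p\|^2-\tfrac12e_j^2\\&+2b_j\langle u,X_j-p\rangle+Kb_j^2D_j^2.\end{aligned}\tag{3.16}$$
Thus $D_{j+1}\le D_j$ when both $j$ and $D_j$ exceed a constant, while $D_{j+1}\le KD_j$ always. The orbit is therefore bounded, uniformly over normalized data. This proves $\sup_N\mathcal D_N<\infty$.

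Now let $\sum\beta_n=\infty$, so that every $b_j$ is positive, and take $p=q$. Put
$$t_j=2\langle u,X_j-q\rangle+Kb_jD_j^2-\frac{e_j^2}{2b_j}.$$
Along any subsequence with $t_j\ge0$ we have $e_j\to0$. By Lemma 2.1, its weak cluster points $y$ lie in $\Sigma$, and they satisfy $\langle u,y-q\rangle\le0$. Hence $\limsup t_j\le0$. Lemma 2.3 and (3.16) give $X_j\to q$. The Lipschitz bounds within a period give $x_n,z_n,w_n\to q$.

**Step 3. Comparing the orbit with a delayed copy of itself.** Let the data be normalized and let $S$ be firmly nonexpansive. By (3.12)–(3.14),
$$\|Vx-Vy\|^2\le\|x-y\|^2-(e(x)-e(y))^2+\Theta^2(e(x)+e(y))^2.\tag{3.17}$$
Let $N$ be large and lie in period $j_0$, and put $\epsilon=j_0^{-\nu}$. By (3.15), $\|X_{j+1}-VX_j\|\le K\epsilon$ for $j\ge j_0/2$. For integers $M\le j_0/2$ define
$$\Lambda(M)=\sum_{j_0-M<j\le j_0}e_j^2.$$
We claim that there is an even integer $K_1$, depending only on the parameters, such that for every integer $W\ge1$ with $M=K_1W^2\le j_0/2$,
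$$\Lambda(W)^{1/2}\le3\Theta\,\Lambda(M)^{1/2}+K\sqrt{M\epsilon}.\tag{3.18}$$

Let $l_0=\lceil4\Theta^{-2}\rceil$ and $K_1\ge4l_0^2$. By the pigeonhole principle, some delay $d\in\{W,2W,\dots,l_0W\}$ satisfies
$$\sum_{j_0-W<j\le j_0}e_{j-d}^2\le\Lambda(M)/l_0.\tag{3.19}$$
Likewise, the interval $(j_0-M,j_0-M/2]$ contains $d$ consecutive indices $i,\dots,i+d-1$ over which $\sum e_j^2\le4d\Lambda(M)/M$. Since $\|X_{j+1}-X_j\|\le K(e_j+\epsilon)$ and $d^2\le M$,
$$\|X_{i+d}-X_i\|^2\le Kd^2\Lambda(M)/M+KM\epsilon.$$

Apply (3.17) to the pairs $(X_{j+d},X_j)$ for $i\le j\le j_0-d$, and add. As the orbit is bounded, each pair contributes an error of at most $K\epsilon$. Hence
$$\sum_{j_0-W<j\le j_0}(e_j-e_{j-d})^2\le\Big(4\Theta^2+\frac{Kl_0^2}{K_1}\Big)\Lambda(M)+KM\epsilon,$$
where $K$ does not depend on $K_1$. Choose $K_1$ so that $Kl_0^2/K_1\le\Theta^2/4$. The triangle inequality and (3.19) now give (3.18).

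**Step 4. Proof of (b).** Put $M_i=K_1^{2^i-1}$, so that $M_0=1$ and $M_{i+1}=K_1M_i^2$. Take the largest $i$ with $M_i\le j_0^{\nu/2}$. Then $2^i\ge c\log N$, and summing (3.16) gives $\Lambda(M_i)\le K$. Iterating (3.18), we find
$$e_{j_0}\le K(3\Theta)^i+Kj_0^{-\nu/4}\le K(\log N)^{-\log_2(1/(3\Theta))}.$$
Finally, $R(x_N)\le K(e_{j_0}+\epsilon)$. Bounded values of $N$ are covered by (a). □

**Corollary 3.5.** *Assume (B1) and (B3). Let the steps alternate between $1/L$ and $(2+\varepsilon)/L$, starting with $1/L$, where $0<\varepsilon\le\rho/700$. If $\sum\beta_n=\infty$, then (1.2) converges strongly for all data. In any case $c\le\mathcal D_N\le K$, and for all large $N$,*
$$(\log N)^{-\frac12\log_2(1/\varepsilon)-K_\rho}\le\mathcal F_N\le(\log N)^{-\frac12\log_2(1/\varepsilon)+K_\rho},$$
*where $K_\rho$ depends only on $\rho$.*

*Proof.* For $m=1$ we have $(3\Theta)^2\le675\varepsilon/\rho<1$. Apply Theorems 3.2–3.4. For large $N$, the multiplicative constants are absorbed by increasing $K_\rho$ by one. □

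**Remark 3.6.** The lower bounds concern the last iterate, and the examples depend on $N$. For the patterns of Theorem 3.4, summing (3.16) gives $\min_{N/2\le n\le N}R(x_n)\le KN^{-\nu/2}$ for all normalized data. So for these patterns, the residual in our examples first becomes polynomially small and then grows again.

## 4. CONCLUSION

Under (B1)–(B3), the scheme of [11] has a uniform polynomial residual bound for its last iterate exactly when no step exceeds $2/L$. Strong convergence can persist beyond this threshold, but there the two classes of mappings separate. Directed nonexpansive mappings admit no uniform rate, even in dimension $\ell+1$. Firmly nonexpansive mappings admit at best a polylogarithmic rate over all Hilbert spaces. For alternating steps just across the threshold, we have determined its exponent up to a bounded additive term. The exact exponent of a given pattern, and the firmly nonexpansive case in fixed dimension, are not settled here.
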